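# Identifying the individual factors in Bayesian sparse factor models: The posterior as a factor rotation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian factor models with a point-mass mixture prior on the loadings are used to discover interpretable factors. This paper establishes what their posterior discovers. We consider a known number of strong factors, $N$ series and $T$ periods of comparable size, and bounded nuisance parameters. Whatever the true loadings, a posterior draw is asymptotically an oblique rotation of the principal components, selected by an explicit simple structure criterion. If the loadings have zeros at unknown positions and are otherwise continuously distributed, the posterior recovers every factor that would be identifiable with the zeros known, with squared error of order $1/N$. The factors may be correlated, and no series needs to load on a single factor. If all the factors are identifiable and the errors are independent and Gaussian, the posterior of a typical loading or factor value is asymptotically that of an infeasible regression on the true factors or loadings. Recovery of a fully identifiable structure survives when the zeros are replaced by Gaussian loadings whose scale is a small multiple of $\sqrt{\log T/T}$, and this order cannot be raised in general.

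JEL classification: C11, C32, C38, C55.

Keywords: factor model, identification, sparsity, factor rotation, spike-and-slab prior, Bernstein–von Mises theorem.

## 1 Introduction

A large panel reveals the space spanned by its common factors, but no particular basis of that space. Economic questions usually concern a particular basis. To speak of a European business cycle or of a housing factor, one must separate that factor from its linear combinations with the others.

One solution is to impose zeros on the loadings, as in the hierarchical model of Kose, Otrok, and Whiteman (2003). Chen, Li, and Zhang (2020) determine what known zeros can achieve in a large panel. A factor is identifiable if and only if the set of series that load on it is not contained in the corresponding set for another factor.

The exploratory solution, which goes back to Thurstone (1947), lets the data locate the zeros. It can be implemented with factor rotations, with sparse principal component analysis (PCA), or with a prior under which each loading may be exactly zero (West, 2003; Kaufmann and Schumacher, 2019; Beyeler and Kaufmann, 2021). Despois and Doz (2022) find that the three approaches deliver nearly the same factors in two macroeconomic applications. They also credit the Bayesian approach with measuring uncertainty accurately. Their theorem, however, concerns only the factor space estimated by sparse PCA. Their findings thus raise three questions. What connects a posterior to a rotation? Does the posterior find the true factors? Is the uncertainty that it reports correct?

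For rotations, much is now known. Rohe and Zeng (2023) establish the consistency of varimax under distributional conditions, while Liu, Wallin, Chen, and Moustaki (2023) and Freyaldenhoven (2023) study $\ell_p$ and $\ell_1$ criteria. Cui, Chen, Ouyang, and Xu (2026) obtain oracle inference with correlated factors from a folded concave rotation. They require, for each factor, enough series that load on that factor alone, together with a lower bound on the nonzero loadings.

Bayesian theory has mostly dealt with rotation-invariant objects such as the covariance matrix (Pati, Bhattacharya, Pillai, and Dunson, 2014). The closest Bayesian result is due to Ma and Liu (2022). They prove posterior consistency for the loadings in a model with orthonormal factors, conditionally on the true positions of the zeros and the true idiosyncratic variances. We know of no earlier result showing that the posterior finds the individual factors of a large panel when the zeros are unknown.

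This paper answers the three questions, and also determines how nearly zero the zeros must be. First, for arbitrary strong loadings, a posterior draw is close to an oblique rotation of the PCA estimates. This rotation nearly maximizes a smoothed count of zero loadings (Theorem 1).

Secondly, when the nonzero loadings are continuously distributed, the posterior recovers every factor that satisfies the condition of Chen, Li, and Zhang (2020) (Theorem 2). Not knowing the zeros therefore costs nothing in identification or in the rate of convergence. We need neither single-factor series nor a minimal size for the nonzero loadings. The prior may even wrongly treat the factors as independent.

Thirdly, when all the factors satisfy that condition and the errors are independent and Gaussian, we prove a Bernstein–von Mises theorem for the rescaled loadings and factors (Theorem 3). Credible intervals then have correct coverage on average across dates and across nonzero loadings.

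Finally, we replace the zeros by small Gaussian loadings (Theorem 4). Recovery holds up to a scale of order $\sqrt{\log T/T}$. In a window just above this order, and with a common idiosyncratic variance in the fitted model, success or failure is decided by an explicit inequality involving the factor correlations.

All the results assume a known number of strong factors, $N$ and $T$ of the same order, and priors with bounded support for the nuisance parameters. They concern the exact posterior, and say nothing about the mixing of a particular sampler. The proofs use the prior mass argument of Ghosal, Ghosh, and van der Vaart (2000) and the $\log T$ penalty of Schwarz (1978). The main step is to condition on the space spanned by the drawn factors, which leaves an explicit distribution for an $r\times r$ matrix and a pattern of zeros.

Section 2 sets out the model and relates the posterior to a rotation. Section 3 gives the recovery results, Section 4 applies them to two standard structures, and Section 5 concludes. The proofs are in the Appendix.

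We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mu_{\max}$ for the largest eigenvalue. For $A\subseteq\{1,\dots,r\}$, $u_A$ is a subvector of $u$, $R_A$ collects the columns of $R$ indexed by $A$, and $\Sigma_{AA}$ is a principal submatrix of $\Sigma$. The abbreviation w.p.a.1 means with probability approaching one.

## 2 Econometric framework

### 2.1 Dynamic factor model

The $T\times N$ data matrix is

$$X=F^0\Lambda^{0\prime}+e. \tag{1}$$

The columns of $X$ and $e$ are $x_i$ and $e_i$, the columns of $F^0$ are $f_1^0,\dots,f_r^0$, and the rows of $\Lambda^0$ are $\lambda_i^{0\prime}$. Below, $M$ is a fixed constant.

**Assumption M1.** The number of factors $r\ge2$ is fixed and known, and $N/T\to\gamma\in(0,\infty)$.

**Assumption M2.** The matrix $\Sigma_T=F^{0\prime}F^0/T$ has a unit diagonal and converges in probability to a nonrandom positive definite $\Sigma$. The eigenvalues of $\Lambda^{0\prime}\Lambda^0/N$ lie in $[1/M,M]$ w.p.a.1.

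**Assumption M3.** $\|e\|^2\le MN$ w.p.a.1.

Assumption M3 allows for heteroskedasticity and for weak serial and cross-sectional correlation. It holds, for example, for the Gaussian autoregressive errors with Toeplitz covariance simulated by Despois and Doz (2022).

### 2.2 Principal components and factor rotations

Let $\widehat F$ and $\widehat\Lambda=X'\widehat F/T$ be the PCA estimates, with $\widehat F'\widehat F/T=I_r$. An invertible matrix $R$ defines rotated loadings $\widehat\Lambda R$ and rotated factors $\widehat F(R')^{-1}$. We measure its conditioning by $\kappa(R)=\|R\|_F^2+\|R^{-1}\|_F^2$.

For $Z\subseteq\{1,\dots,r\}$, let $P_Z(R)$ be the orthogonal projector onto the span of $R_Z$. If series $i$ has idiosyncratic variance $\sigma_i^2$, then $T\|P_Z(R)\widehat\lambda_i\|^2/\sigma_i^2$ is the Wald statistic for the hypothesis that its rotated loadings in $Z$ are zero. Define

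$$G(R)=\sum_{i=1}^N\max_{Z\subseteq\{1,\dots,r\}}\left\{|Z|\log T-\frac{T}{\sigma_i^2}\|P_Z(R)\widehat\lambda_i\|^2\right\}. \tag{2}$$

This criterion lies between $0$ and $rN\log T$. For an orthogonal $R$, it equals $\sum_{i,j}\big(\log T-T(\widehat\Lambda R)_{ij}^2/\sigma_i^2\big)_+$. It is thus a relative of the hyperplane count of Cattell and Muerle (1960) and of the component loss criteria of Jennrich (2004).

### 2.3 Bayesian sparse factor model

The fitted model treats the $x_{it}$ as independent $\mathcal N(\lambda_i'F_t,\sigma_i^2)$ given the parameters. This likelihood may be misspecified. A *pattern* is a list $S=(A_1,\dots,A_N)$, where $A_i$ is the set of factors on which series $i$ loads. We write $Z_i$ for the complement of $A_i$. The nuisance parameters are $\theta=(\sigma_1^2,\dots,\sigma_N^2,v,\Omega)$.

**Assumption P1.** Given $(S,\theta)$, $F$ and $\Lambda$ are independent and $\operatorname{vec}F\sim\mathcal N(0,\Omega^{-1})$. The loadings with $j\in A_i$ are independent $\mathcal N(0,v)$, and the others are zero.

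**Assumption P2.** $S$ and $\theta$ are independent, and every pattern has prior probability $\pi(S)\ge e^{-MN}$. The prior of $\theta$ is arbitrary, except that the $\sigma_i^2$, $v$, and the eigenvalues of $\Omega$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$.

The condition on $\pi$ holds for Bernoulli and beta-Bernoulli priors with fixed hyperparameters. The condition on $\Omega$ covers independent factors and stationary Gaussian vector autoregressions with parameters in a compact set.

From now on, $(F,\Lambda,S,\theta)$ is a posterior draw, and probabilities refer to the joint law of the sample $(F^0,\Lambda^0,e)$ and the draw. An event then holds w.p.a.1 if and only if its posterior probability tends to one in probability.

**Theorem 1.** *Under Assumptions M1–M3 and P1–P2, for every $\bar\kappa\ge2r$ there is a constant $K$ with the following property. W.p.a.1, there is a matrix $R$ with $\kappa(R)\le K\log T$ such that*

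$$\frac1T\|F-\widehat F(R')^{-1}\|_F^2+\frac1N\|\Lambda-\widehat\Lambda R\|_F^2\le K\frac{(\log T)^2}{N} \tag{3}$$

*and*

$$G(R)\ge\max_{\kappa(R^*)\le\bar\kappa}G(R^*)-KN, \tag{4}$$

*where $G$ is computed with the drawn variances.*

*Proof.* See Appendix A. □

No sparsity is assumed here. The tolerance in (4) is smaller than the range of $G$ by a factor of order $\log T$. The slab variance, the inclusion probabilities, and the prior on the factors do not appear in $G$.

## 3 Recovery of the factor structure

### 3.1 Design

The following design extends the block design of Despois and Doz (2022) to random and overlapping memberships.

**Assumption L.** The pairs $(A_i^0,\xi_i)$ are i.i.d. draws from a fixed distribution, where $A_i^0\subseteq\{1,\dots,r\}$, $\xi_i\in\mathbb R^r$ vanishes outside $A_i^0$, and $E\|\xi_i\|^2<\infty$. Each $j$ belongs to $A_i^0$ with positive probability. Given $A_i^0=A$, the variable $u'\xi_i$ has a density bounded by $M$ whenever $\|u_A\|=1$. The loadings are

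$$\lambda_{ij}^0=\xi_{ij}\ \text{ if } j\in A_i^0,\qquad \lambda_{ij}^0=\delta\eta_{ij}\ \text{ otherwise}, \tag{5}$$

where the $\eta_{ij}$ are i.i.d. $\mathcal N(0,1)$, independent of the pairs, and $0\le\delta=\delta_N\to0$.

We call $A_i^0$ the *type* of series $i$, and write $w_A=P(A_i^0=A)$ and $S^0=(A_1^0,\dots,A_N^0)$. The structure is sparse if $\delta=0$ and near-sparse otherwise.

Write $j\preceq k$ if every type with $w_A>0$ that contains $j$ also contains $k$. Factor $j$ is *nested* if $j\preceq k$ for some $k\ne j$. Zeros cannot identify a nested factor, even if they are known. Indeed, one can add $cf_k^0$ to $f_j^0$ and subtract $c$ times column $j$ of $\Lambda^0$ from column $k$. This preserves both $X$ and the zeros.

The scale of a draw depends on the prior (Ma and Liu, 2022), so we post-process it. We rescale each column of $F$ to squared norm $T$, and choose the order and signs that bring the result closest to $F^0$. This gives $\widetilde F$, and $\widetilde\Lambda$ is defined by $\widetilde F\widetilde\Lambda'=F\Lambda'$. The true factors are used only to choose labels and signs.

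### 3.2 Results

**Identification.** We start with exact zeros.

**Theorem 2.** *Under Assumptions M1–M3, P1–P2, and L with $\delta=0$, there is a constant $K$ such that the following holds w.p.a.1, after relabeling the drawn factors.*

*(i) The patterns $S$ and $S^0$ differ in at most $KN/\log T$ entries.*

*(ii) The eigenvalues of $F'F/T$ lie in $[1/K,K]$, and each column $f_j$ of $F$ satisfies*

$$\min_{c}\frac1T\Big\|f_j-\sum_{k:\,j\preceq k}c_kf_k^0\Big\|^2\le\frac KN. \tag{6}$$

*In particular, every factor that is not nested is recovered up to scale.*

*(iii) If no factor is nested, then*

$$\frac1T\|\widetilde F-F^0\|_F^2+\frac1N\|\widetilde\Lambda-\Lambda^0\|_F^2\le\frac KN. \tag{7}$$

*Proof.* See Appendix B. □

Little sparsity is needed. For example, (7) holds if 90% of the series load on every factor and each remaining series omits one factor chosen uniformly at random.

**Uncertainty.** For calibration, we require the idiosyncratic part of the model to be correctly specified.

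**Assumption G.** The $e_{it}$ are independent $\mathcal N(0,\sigma_{0i}^2)$, independent of $(F^0,\Lambda^0)$, with nonrandom $\sigma_{0i}^2\in\mathcal I$. A priori, the $\sigma_i^2$ are i.i.d., independent of $(v,\Omega)$, with a fixed density bounded away from zero on $\mathcal I$.

Let $\Psi_0=\operatorname{diag}(\sigma_{0i}^2)$ and $\Gamma_0=\Lambda^{0\prime}\Psi_0^{-1}\Lambda^0$. We compare the posterior with two infeasible estimators.

- The first, $\lambda_i^*$, regresses $x_i$ on the true factors in $A=A_i^0$ and sets the other loadings to zero. Let $V_i$ be $\sigma_{0i}^2(\Sigma_{T,AA})^{-1}$ padded with zeros.
- The second, $F^*=X\Psi_0^{-1}\Lambda^0\Gamma_0^{-1}$, is generalized least squares on the true loadings. Let $V_F=N\Gamma_0^{-1}$.

Given $(F^0,\Lambda^0)$, we have exactly $\sqrt T(\lambda_i^*-\lambda_i^0)\sim\mathcal N(0,V_i)$ and $\sqrt N(F_t^*-F_t^0)\sim\mathcal N(0,V_F)$. Let $\mathcal L$ denote a posterior law and $d_{BL}$ the bounded Lipschitz distance.

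**Theorem 3.** *Under the assumptions of Theorem 2 and Assumption G, if no factor is nested, then $\widetilde F'\widetilde F/T=\Sigma_T+o_P(T^{-1/2})$, and*

$$\frac1N\sum_{i=1}^Nd_{BL}\Big(\mathcal L\big(\sqrt T(\widetilde\lambda_i-\lambda_i^*)\big),\,\mathcal N(0,V_i)\Big)\xrightarrow{P}0, \tag{8}$$

$$\frac1T\sum_{t=1}^Td_{BL}\Big(\mathcal L\big(\sqrt N(\widetilde F_t-F_t^*)\big),\,\mathcal N(0,V_F)\Big)\xrightarrow{P}0. \tag{9}$$

*Proof.* See Appendix C. □

Closeness to a nondegenerate normal law implies closeness of quantiles. Equal-tailed credible intervals therefore have asymptotically nominal coverage, on average over the dates and over the nonzero loadings. The factor correlations are estimated, to first order, as if the factors were observed. By contrast, quartimin and sparse PCA understate these correlations in the simulations of Despois and Doz (2022).

**Near-sparsity.** For a nonempty $U\subseteq\{1,\dots,r\}$, define

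$$p(U)=P(A_i^0\cap U=\emptyset),\qquad h(U)=p(U)\sqrt{\mu_{\max}\big((\Sigma^{-1})_{UU}\big)}, \tag{10}$$

and let $\ell=\|\widetilde F-F^0\|_F^2/T$.

**Theorem 4.** *Suppose that Assumptions M1–M3, P1–P2, and L hold, and that no factor is nested.*

*(i) There are positive constants $\epsilon_0$ and $K$ such that, if $T\delta^2\le\epsilon_0\log T$, then $\ell\le K\log T/N$ w.p.a.1.*

*(ii) Suppose that $T\delta^2/\log T\to\infty$ and $T\delta^2/(\log T)^3\to0$, and that the prior imposes $\sigma_1=\dots=\sigma_N$. If*

$$h(U)<\min_{k\in U}h(\{k\})\quad\text{for every } U \text{ with } |U|\ge2, \tag{11}$$

*then $\ell\to0$ in probability. If the opposite strict inequality holds for some $U$, then there is $\epsilon>0$ such that $\ell\ge\epsilon$ w.p.a.1.*

*Proof.* See Appendix D. □

In case (ii), the posterior favors combinations of loadings that are often statistically insignificant. Mixing several columns lowers the share $p(U)$ of small entries. With correlated factors, it can also raise their standard error. Condition (11) weighs these two effects. The failure occurs even if the prior uses the true covariance of the factors.

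## 4 Applications

### 4.1 World and regional business cycles

Suppose first that the factors are regional cycles, that a country may load on several of them, and that no region is contained in another. With exact zeros, Theorem 2 shows that the posterior finds every cycle and all but a vanishing share of the memberships.

Now add a world factor on which every country loads. This factor is not nested, so it is recovered. Each regional cycle is recovered up to scale and the addition of a multiple of the world factor. If the true regional cycles are uncorrelated with the world factor, then by (6) the residual from regressing a drawn regional factor on the drawn world factor is consistent up to scale.

### 4.2 Block structures

Suppose that each series has one large loading, on a factor chosen uniformly at random, so that $p(U)=1-|U|/r$.

For $r=3$, condition (11) holds as soon as $\mu_{\max}(\Sigma^{-1})<4$, since $(\Sigma^{-1})_{kk}\ge1$. The correlations $(-0.4,0.2,0)$ used by Despois and Doz (2022) give $\mu_{\max}(\Sigma^{-1})=1/(1-\sqrt{0.2})<2$.

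For $r=8$, the number of factors in their US application, let factors 1 and 2 have correlation $\rho$ and let all the other pairs be uncorrelated. It suffices to check $U=\{1,2\}$, $\{1,3\}$, and $\{1,2,3\}$. These sets give the conditions $|\rho|<13/36$, $|\rho|<\sqrt{13}/7$, and $|\rho|<24/49$. In the setting of Theorem 4(ii), the posterior therefore recovers the factors if $|\rho|<13/36$ and fails if $|\rho|>13/36$. This shows that the order $\sqrt{\log T/T}$ in Theorem 4(i) cannot be raised in general.

## 5 Conclusions

In a large panel with strong factors, a point-mass mixture prior acts as an oblique rotation of the principal components. With exact zeros and continuously distributed nonzero loadings, it identifies every factor that imposing the true zeros would identify. If no factor is nested and the errors are independent and Gaussian, it also reports the correct uncertainty for typical series and dates. The method tolerates small loadings, but moderately correlated factors can be lost once these loadings exceed the order $\sqrt{\log T/T}$.

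We have not determined the selected rotation when the small loadings are of order $(\log T)^{3/2}/\sqrt T$ or larger, which includes a fixed variance. Weak factors and an unknown number of factors are also outside our results.

## References

Beyeler, S. and S. Kaufmann (2021). Reduced-form factor augmented VAR: Exploiting sparsity to include meaningful factors. *Journal of Applied Econometrics 36*, 989–1012.

Cattell, R. B. and J. L. Muerle (1960). The "maxplane" program for factor rotation to oblique simple structure. *Educational and Psychological Measurement 20*, 569–590.

Chen, Y., X. Li, and S. Zhang (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association 115*, 1756–1770.

Cui, C., Y. Chen, J. Ouyang, and G. Xu (2026). Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

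Despois, T. and C. Doz (2022). Identifying and interpreting the factors in factor models via sparsity: Different approaches. Paris School of Economics Working Paper 2022-12.

Freyaldenhoven, S. (2023). Identification through sparsity in factor models: The $\ell_1$-rotation criterion. Federal Reserve Bank of Philadelphia Working Paper 20-25, revised.

Ghosal, S., J. K. Ghosh, and A. W. van der Vaart (2000). Convergence rates of posterior distributions. *Annals of Statistics 28*, 500–531.

Jennrich, R. I. (2004). Rotation to simple loadings using component loss functions: The orthogonal case. *Psychometrika 69*, 257–273.

Kaufmann, S. and C. Schumacher (2019). Bayesian estimation of sparse dynamic factor models with order-independent and ex-post mode identification. *Journal of Econometrics 210*, 116–134.

Kose, M. A., C. Otrok, and C. H. Whiteman (2003). International business cycles: World, region, and country-specific factors. *American Economic Review 93*, 1216–1239.

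Liu, X., G. Wallin, Y. Chen, and I. Moustaki (2023). Rotation to sparse loadings using $L^p$ losses and related inference problems. *Psychometrika 88*, 527–553.

Ma, Y. and J. S. Liu (2022). On posterior consistency of Bayesian factor models in high dimensions. *Bayesian Analysis 17*, 901–929.

Papandreou, G. and A. L. Yuille (2010). Gaussian sampling by local perturbations. *Advances in Neural Information Processing Systems 23*.

Pati, D., A. Bhattacharya, N. S. Pillai, and D. Dunson (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. *Annals of Statistics 42*, 1102–1130.

Rohe, K. and M. Zeng (2023). Vintage factor analysis with varimax performs statistical inference. *Journal of the Royal Statistical Society, Series B 85*, 1037–1060.

Schneider, R. and W. Weil (2008). *Stochastic and Integral Geometry*. Springer.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics 6*, 461–464.

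Thurstone, L. L. (1947). *Multiple Factor Analysis*. University of Chicago Press.

Vapnik, V. N. and A. Y. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications 16*, 264–280.

West, M. (2003). Bayesian factor regression models in the "large p, small n" paradigm. In *Bayesian Statistics 7*. Oxford University Press.

# Appendix

## A Proof of Theorem 1

### Preliminary results and notations

Put $L=\log T$. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $\bar\kappa$ and on the fixed quantities in the assumptions. We take $N$ large, and fix a sample that satisfies the bounds in M2–M3 with $\Sigma_T$ close to $\Sigma$. Define

$$\bar F^0=F^0\Sigma_T^{-1/2},\qquad a_i=\Sigma_T^{1/2}\lambda_i^0,\qquad z_i=\bar F^{0\prime}e_i/\sqrt T.$$

Then $x_i=\bar F^0a_i+e_i$ and $\sum_i(\|a_i\|^2+\|z_i\|^2)\le KN$. Let $P_0$ be the projector onto the span of $F^0$.

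For an $r$-dimensional subspace $\mathcal V\subset\mathbb R^T$ with projector $P_{\mathcal V}$, let $\tau=\|(I-P_{\mathcal V})\bar F^0\|_F^2$. Call $\mathcal V$ *regular* if $\tau\le K_0L$, where $K_0$ is fixed in Lemma 1. For a regular $\mathcal V$, define

$$C=(\bar F^{0\prime}P_{\mathcal V}\bar F^0/T)^{1/2},\quad \bar F=P_{\mathcal V}\bar F^0C^{-1},\quad y_i=\bar F'x_i/T,\quad n_i=\sqrt T(y_i-a_i),$$

and let $Y$ have rows $y_i'$. We have $\bar F'\bar F=TI_r$, $\bar F'\bar F^0=TC$, $0<C\le I_r$, and $\tau=T\operatorname{tr}(I_r-C^2)$. Hence

$$\|I_r-C\|\le\tau/T,\qquad\|\bar F-\bar F^0\|_F^2\le2\tau,\qquad\|(I-P_0)\bar F\|_F^2=\tau. \tag{A1}$$

Since $n_i-z_i=\sqrt T(C-I_r)a_i+(\bar F-\bar F^0)'e_i/\sqrt T$, it follows that

$$\sum_i\|n_i-z_i\|^2\le KL^2,\qquad\sum_i\|n_i\|^2\le KN. \tag{A2}$$

In particular, the eigenvalues of $Y'Y/N$ lie in $[c,K]$.

**Lemma 1.** *Let $\Delta=F\Lambda'-F^0\Lambda^{0\prime}$. Given any $\theta$, the event*

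$$\mathcal G=\{\|\Delta\|_F^2+\|F\|_F^2+\|\Lambda\|_F^2\le K_1NL\}$$

*has posterior probability at least $1-e^{-N}$, for a constant $K_1$. On $\mathcal G$, the span $\mathcal V$ of $F$ is regular. Writing $F=\bar FH$ and $R=(H')^{-1}$, we also have on $\mathcal G$*

$$\|\Lambda H'-Y\|_F^2\le KL,\qquad\|\Lambda\|_F^2\ge cN\|R\|_F^2,\qquad\kappa(R)\le KL. \tag{A3}$$

*Proof.* The log-likelihood ratio against $\Delta=0$ is $\sum_i\sigma_i^{-2}(e_i'\Delta_i-\|\Delta_i\|^2/2)$. As $\Delta$ has rank at most $2r$, the linear part is bounded in absolute value by $K\|e\|\|\Delta\|_F$. The log-likelihood ratio thus lies between $-KN-K\|\Delta\|_F^2$ and $KN-c\|\Delta\|_F^2$.

Take the pattern without zeros and the set where $\|F-F^0\|_F\le1$ and $\|\Lambda-\Lambda^0\|_F\le1$. On this set, $\|\Delta\|_F^2\le KN$ and the prior density is at least $e^{-KN}$. The set contains a cube of side $cN^{-1/2}$ in dimension $r(N+T)$. The integrated likelihood ratio is therefore at least $e^{-KNL}$. The prior probability that $\|F\|_F^2+\|\Lambda\|_F^2>x$ is at most $e^{KN-cx}$. Hence the complement of $\mathcal G$ has posterior probability at most $e^{KNL-cK_1NL}$, which proves the first claim for $K_1$ large.

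Almost surely $F$ has rank $r$, and $(I-P_{\mathcal V})F^0\Lambda^{0\prime}=-(I-P_{\mathcal V})\Delta$. By M2, $\tau\le K_0L$ on $\mathcal G$ for some $K_0$.

The identity $\Lambda H'-Y=(\Delta-e)'\bar F/T$ gives the first bound in (A3). So $\|\Lambda H'u\|\ge c\sqrt N$ for every unit vector $u$. Choosing $u$ with $\|H'u\|=1/\|R\|$ gives the second bound. The third follows from the second and from $\|H\|_F^2=\|F\|_F^2/T$. □

For a regular $\mathcal V$, set

$$W_i=\frac T{\sigma_i^2}\|P_{Z_i}(R)y_i\|^2,\qquad W=\sum_iW_i,\qquad G_y(R,S)=L\sum_i|Z_i|-W,$$

and $G_y(R)=\max_SG_y(R,S)$. Thus $G_y$ is criterion (2) with $y_i$ in place of $\widehat\lambda_i$.

**Lemma 2.** *Given $\theta$ and a regular $\mathcal V$, the posterior density of $(H,S,\Lambda)$ is proportional to*

$$q=\pi(S)\,|\det H|^{T-r}\,e^{-\operatorname{vec}(\bar FH)'\Omega\operatorname{vec}(\bar FH)/2}\prod_i\phi(\lambda_{i,A_i};vI)\,\phi\big(y_i-H\lambda_i;\tfrac{\sigma_i^2}TI_r\big),$$

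*where $\phi(\cdot;V)$ is the $\mathcal N(0,V)$ density. Moreover:*

*(i) $\int q\,d\Lambda=\exp\{G_y(R,S)/2+b(H,S)\}$, where $|b|$ and $\|\nabla_Hb\|$ are at most $KN$ on any set where $\kappa(R)$ is bounded by a constant;*

*(ii) $\int1_{\mathcal G}\,q\,d\Lambda\le\exp\{G_y(R,S)/2+KN-cN\kappa(R)\}$ for every $H$ and $S$.*

*Proof.* By the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1), Lebesgue measure on the matrices $F=\bar FH$ is proportional to the product of $|\det H|^{T-r}dH$ and the uniform measure on the subspaces $\mathcal V$. Also, $\|x_i-F\lambda_i\|^2=\|(I-P_{\mathcal V})x_i\|^2+T\|y_i-H\lambda_i\|^2$. This gives $q$.

Since $R'H=I_r$, the span of $H_{A_i}$ is the orthogonal complement of the span of $R_{Z_i}$. The last factor of $q$ is therefore

$$T^{|Z_i|/2}(2\pi\sigma_i^2)^{-|Z_i|/2}e^{-W_i/2}$$

times a normal density on the span of $H_{A_i}$. We write $J_i=H_{A_i}'H_{A_i}$.

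(i) Integrating this normal density against the prior of $\lambda_{i,A_i}$ gives

$$\det\big(2\pi(vJ_i+\tfrac{\sigma_i^2}TI)\big)^{-1/2}\exp\Big\{-\tfrac12y_i'H_{A_i}J_i^{-1}(vJ_i+\tfrac{\sigma_i^2}TI)^{-1}H_{A_i}'y_i\Big\}.$$

When $\kappa(R)$ is bounded, the logarithm of this expression and its gradient in $H$ are bounded by $K(1+\|y_i\|^2)$. The logarithms of the first three factors of $q$, and their gradients, are bounded by $KN$.

(ii) On $\mathcal G$, (A3) bounds the product of the slab densities by $K^Ne^{-cN\|R\|_F^2}$. The normal density on the span of $H_{A_i}$ has Lebesgue integral $(\det J_i)^{-1/2}\le\kappa(R)^{r/2}$ over $\lambda_{i,A_i}$. Further, $|\det H|\le\kappa(R)^{r/2}$, and the factor involving $\Omega$ is at most $e^{-cN\|H\|_F^2}$. The integral is thus at most $e^{G_y(R,S)/2}K^N\kappa(R)^{KN}e^{-cN\kappa(R)}$. The power of $\kappa(R)$ is absorbed by halving $c$ and increasing $K$. □

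**Proposition 1.** *With posterior probability at least $1-2e^{-N}$, the event $\mathcal G$ holds and*

$$G_y(R,S)-cN\kappa(R)\ge\max_{\kappa(R^*)\le\bar\kappa}G_y(R^*)-KN. \tag{A4}$$

*Proof.* Condition on $\theta$ and a regular $\mathcal V$. Let the maximum $G^*$ be attained at $(R^*,S^*)$. On the ball of radius $1/N$ around $H^*=(R^{*\prime})^{-1}$, the projectors change by at most $K/N$. So $G_y(\cdot,S^*)$ changes by at most $KN$. By Lemma 2(i), the total mass of $q$ is at least $\exp(G^*/2-KN)$.

Now integrate the bound of Lemma 2(ii) over the set where (A4) fails with constant $K'$. There are $2^{rN}$ patterns, and on $\mathcal G$ the matrix $H$ lies in a ball of radius $K\sqrt L$. The conditional probability that $\mathcal G$ holds and (A4) fails is thus at most $\exp(KN-K'N/2)$. Take $K'$ large and use Lemma 1. □

**Proof of Theorem 1.** Let $\widehat P$ be the projector onto the span of $\widehat F$. By the Eckart–Young theorem, $\|(I-\widehat P)X\|\le\|e\|$, so $\|(I-\widehat P)F^0\Lambda^{0\prime}\|\le2\|e\|$. The span of $\widehat F$ is therefore regular. The theorem is unaffected by an orthogonal rotation of $\widehat F$, so we may take $\widehat F$ to be the basis defined above for this span.

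Applying (A1)–(A2) to both subspaces gives

$$\|\bar F-\widehat F\|_F^2\le KL,\qquad T\sum_i\|y_i-\widehat\lambda_i\|^2\le KL^2.$$

Together with (A3), this proves (3).

The $i$th term of $G_y(R)$ is the maximum over $Z$ of $(|Z|L-T\|P_Z(R)y_i\|^2/\sigma_i^2)_+$. It is therefore $K\sqrt L$-Lipschitz in $\sqrt Ty_i$. By the Cauchy–Schwarz inequality, $\sup_R|G_y(R)-G(R)|\le KL^{3/2}\sqrt N$. Hence (A4) implies (4). □

## B Proof of Theorem 2

### Preliminary results and notations

Let $B=\Sigma_T^{1/2}R$, so that $R'a_i=B'\lambda_i^0$ and $\bar F^0H=F^0(B')^{-1}$. Let $u_j=(u_{1j},\dots,u_{rj})'$ be the $j$th column of $B$ scaled to unit length. Put

$$I_j=\{i:j\notin A_i\},\qquad I_j^0=\{i:j\notin A_i^0\},\qquad d=\delta\sqrt T.$$

W.p.a.1, $\sum_i\|\lambda_i^0-\xi_i\|^2\le Kd^2$. A *slab* is a set $\{x:|u'x|\le t\}$.

**Lemma 3.** *Under Assumption L, statements (i)–(iii) hold w.p.a.1, simultaneously for all vectors $u$ and all types $A$ with $w_A>0$.*

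*(i) For every intersection of at most two slabs, the number of series of type $A$ with $\xi_i$ in this set is within $N^{2/3}$ of its expectation. The same holds for $\lambda_i^0$.*

*(ii) If $|u_k|\ge N^{-1/8}$, at most $KN^{7/8}$ series have $k\in A_i^0$ and $|u'\xi_i|\le N^{-1/4}$.*

*(iii) If a set $I$ omits at most $Nw_A/4$ series of type $A$, then $\sum_{i\in I,\,A_i^0=A}(u'\xi_i)^2\ge cN\|u_A\|^2$.*

*(iv) In addition, if random weights $c_i\in[0,K]$ satisfy $\sum_ic_i=o_P(N)$, then $\sum_ic_i\|\xi_i\|^2=o_P(N)$.*

*Proof.* The sets in (i) form a class of finite VC dimension. For such a class and any distribution, the inequality of Vapnik and Chervonenkis (1971) bounds the probability of a deviation larger than $N^{2/3}$ by $KN^Ke^{-cN^{1/3}}$. This gives (i).

Next, $P(|u'\xi_i|\le t\mid A_i^0=A)\le2Mt/\|u_A\|$. Taking $t=N^{-1/4}$ and using (i) gives (ii). Taking $t=\|u_A\|/(4M)$ shows that at least $Nw_A/2-2N^{2/3}$ series of type $A$ have $|u'\xi_i|>t$, which gives (iii).

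For (iv), the sum is at most $x\sum_ic_i+K\sum_i\|\xi_i\|^21\{\|\xi_i\|^2>x\}$. Apply the law of large numbers and let $x\to\infty$. □

**Proposition 2.** *Suppose that Assumption L holds with $d\le L^{3/2}$. W.p.a.1, the drawn factors can be relabeled so that $|u_{jj}|\ge N^{-1/8}$ for every $j$, and*

$$L\sum_j|I_j\triangle I_j^0|+W+N\kappa(R)\le KN(1+d^2). \tag{B1}$$

*There is $\epsilon_0>0$ such that, if $d^2\le\epsilon_0L$, then also*

$$u_{kj}^2\le K(1+d^2)/N\quad\text{whenever } k\not\preceq j. \tag{B2}$$

*Proof.* Since $\kappa(R)\le KL$, we have $|\det(u_1,\dots,u_r)|\ge cL^{-r}$. Some term in the expansion of this determinant is at least $cL^{-r}/r!$ in absolute value, and all the entries are at most one in absolute value. This gives the relabeling.

For $i\in I_j$, the column $R_j$ lies in the span of $R_{Z_i}$. Hence $|u_j'\lambda_i^0|\le K(\|P_{Z_i}(R)y_i\|+\|y_i-a_i\|)$, and (A2) gives

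$$\sum_{i\in I_j}(u_j'\xi_i)^2\le K(1+d^2+W/T). \tag{B3}$$

As $G_y(R^*)\ge0$, (A4) implies $W\le KNL$. The right side of (B3) is then at most $KL^3$, so at most $KL^3N^{1/2}$ series in $I_j$ have $|u_j'\xi_i|>N^{-1/4}$. Lemma 3(ii) now gives

$$|I_j\setminus I_j^0|\le KN^{7/8}. \tag{B4}$$

Take $R^*=\Sigma_T^{-1/2}$ in (A4), with $\bar\kappa$ large enough. For $j\notin A_i^0$, the column $R_j^*$ is orthogonal to $\Sigma_T^{1/2}\xi_i$. Therefore

$$G_y(R^*,S^0)\ge L\sum_j|I_j^0|-KT\sum_i\|y_i-\Sigma_T^{1/2}\xi_i\|^2\ge L\sum_j|I_j^0|-KN(1+d^2).$$

Thus $L\sum_j(|I_j^0|-|I_j|)+W+cN\kappa(R)\le KN(1+d^2)$. Since $|I_j\triangle I_j^0|=|I_j^0|-|I_j|+2|I_j\setminus I_j^0|$, (B4) gives (B1).

If $k\not\preceq j$, some type $A$ with $w_A>0$ contains $k$ but not $j$. All the series of this type belong to $I_j^0$. For $\epsilon_0$ small, (B1) shows that $I_j$ omits at most $Nw_A/4$ of them. Lemma 3(iii), (B3), and (B1) then give (B2). □

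The next lemma uses the perturbation representation of a Gaussian posterior (see Papandreou and Yuille, 2010). Let $\Psi=\operatorname{diag}(\sigma_i^2)$ and $\Gamma=\Lambda'\Psi^{-1}\Lambda$.

**Lemma 4.** *Let $\delta=0$. On an enlarged probability space,*

$$\lambda_{i,A_i}=(H_{A_i}'H_{A_i})^{-1}H_{A_i}'(y_i+\sigma_iT^{-1/2}\zeta_i)+\varepsilon_i, \tag{B5}$$

$$F=(X+\Upsilon\Psi^{1/2})\Psi^{-1}\Lambda\Gamma^{-1}+\varepsilon_F, \tag{B6}$$

*where $\sum_i\|\varepsilon_i\|^2+\|\varepsilon_F\|_F^2\le K/N$ w.p.a.1. The $r$-vectors $\zeta_i$ are i.i.d. standard normal and independent of the sample. The same is true of the entries of the $T\times N$ matrix $\Upsilon$.*

*Proof.* Consider the law of $\lambda_{i,A_i}$ given $(F,S,\theta)$, or the law of $\operatorname{vec}F$ given $(\Lambda,S,\theta)$. Each has the form $\mathcal N((Q+\Omega_1)^{-1}Qm,(Q+\Omega_1)^{-1})$. Here $m$ is the generalized least squares estimate, $Q$ is its precision, and $\Omega_1$ is the prior precision.

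Such a vector can be written as

$$m^\dagger+(Q+\Omega_1)^{-1}(\Omega_1^{1/2}\zeta^0-\Omega_1m^\dagger),$$

where $m^\dagger\sim\mathcal N(m,Q^{-1})$ and $\zeta^0$ is an independent standard normal vector. The leading terms of (B5) and (B6) are versions of $m^\dagger$, with $Q=TH_{A_i}'H_{A_i}/\sigma_i^2$ and $Q=\Gamma\otimes I_T$ respectively.

By (B1), $\kappa(R)\le K$. Together with (A3), this gives $Q\ge cNI$ in both cases. The remainder is thus at most $K(\|\zeta^0\|+\|m^\dagger\|)/N$ in norm. In each case, the squared norms of the $\zeta^0$ and $m^\dagger$ sum to at most $KN$ w.p.a.1. □

**Proof of Theorem 2.** With $d=0$, (B1) gives part (i), $W\le KN$, and $\kappa(R)\le K$. The last bound controls the eigenvalues of $F'F/T=H'H$.

By (B5), $H\lambda_i-y_i$ equals $-P_{Z_i}(R)y_i$ plus terms whose squared norms sum to at most $K$. Hence $\|\Lambda H'-Y\|_F^2\le K(1+W/T)\le K$.

In (B6), substitute $X=F^0\Lambda^{0\prime}+e$. Since $\|e\|+\|\Upsilon\|\le K\sqrt N$ w.p.a.1, we get $\|(I-P_0)F\|_F\le K$. As $\|H^{-1}\|\le K$, (A1) then gives $\tau\le K$. Using (A1) and (A2) once more, we obtain

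$$\|F-F^0(B')^{-1}\|_F\le K,\qquad\|\Lambda-\Lambda^0B\|_F\le K. \tag{B7}$$

Let $\mathcal A$ be the set of matrices whose $(k,j)$ entry vanishes unless $k\preceq j$. Since $\preceq$ is reflexive and transitive, $\mathcal A$ is an algebra containing $I_r$. It therefore contains the inverses of its invertible elements. By (B2), $B$ is within $KN^{-1/2}$ of $\mathcal A$. As $B$ and $B^{-1}$ are bounded, the same is true of $B^{-1}$.

The $j$th column of $F^0(B')^{-1}$ is $\sum_k(B^{-1})_{jk}f_k^0$, so (B7) gives (6). If no factor is nested, $\mathcal A$ consists of the diagonal matrices. Then $\|F-F^0D\|_F+\|\Lambda-\Lambda^0D^{-1}\|_F\le K$ for a diagonal $D$ with $c\le|D_{jj}|\le K$. Since $\|f_j\|/\sqrt T=|D_{jj}|+O(N^{-1/2})$, rescaling gives (7). □

## C Proof of Theorem 3

We use the relabeling of Theorem 2. It is determined by $S$, because distinct sets $I_j^0$ differ in at least $cN$ elements. Call series $i$ *correct* if $A_i=A_i^0$. At most $KN/L$ series are incorrect.

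**Step 1 (variances).** Given $(F,\Lambda)$, the density of $\sigma_i^2$ at $s$ is proportional to its prior density times $\exp\{-T(\log s+s_i/s)/2\}$, where $s_i=\|e_i-\Delta_i\|^2/T$. By Lemma 1, $\sum_i\|\Delta_i\|^2/T\le KL$. Also, $\max_i|\|e_i\|^2/T-\sigma_{0i}^2|\to0$ in probability. Hence $s_i-\sigma_{0i}^2\to0$ uniformly outside a set of $o(N)$ series.

The function $\log s+s_i/s$ has its unique minimum at $s_i$, the interval $\mathcal I$ is compact, and the prior density is bounded below. For these series and any $\epsilon>0$, the conditional probability that $|\sigma_i^2-\sigma_{0i}^2|>\epsilon$ thus tends to zero uniformly. Therefore

$$\sum_i|\sigma_i^2-\sigma_{0i}^2|=o_P(N). \tag{C1}$$

**Step 2 (rotation).** Write

$$H=\Sigma_T^{1/2}(I_r+E/\sqrt T)D,$$

with $D$ diagonal and $E$ having a zero diagonal. By Appendix B, $\|E\|_F\le K$ and $c\le|D_{jj}|\le K$ w.p.a.1. We show that $E=o_P(1)$.

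Condition on the sample and on $(\theta,\mathcal V,S,D)$. The Jacobian of $(E,D)\mapsto H$ does not depend on $E$, and $W=W(E)$ does not depend on $D$. By Lemma 2(i), the conditional density of $E$ on $\{\|E\|_F\le K\}$ is proportional to

$$\exp\{-W(E)/2+O(\sqrt N)\}. \tag{C2}$$

All the remainders in this step are uniform on that set.

The projectors vary by $O(T^{-1/2})$ on this set, so $|W_i(E)^{1/2}-W_i(0)^{1/2}|\le K\|y_i\|$. With (B1), this gives $W(0)\le KN$ w.p.a.1. By Lemma 3(iv) and (A2), the sum of $\|y_i\|^2$ over the incorrect series is $o_P(N)$. By the Cauchy–Schwarz inequality, these series contribute $o_P(N)$ to $W(E)-W(0)$.

For a correct series of type $A$, let $\Pi_A(E)$ be the projector in $W_i(E)$, and let $\Pi_A=\Pi_A(0)$. The projector $\Pi_A(E)$ annihilates $\Sigma_T^{1/2}(I_r+E/\sqrt T)\lambda_i^0$. Therefore $\sqrt T\,\Pi_A(E)y_i=\Pi_A(E)(n_i-\Sigma_T^{1/2}E\lambda_i^0)$. By (A2),

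$$W(E)-W(0)=\sum_{i\text{ correct}}\sigma_i^{-2}\Big\{\|\Pi_{A_i^0}\Sigma_T^{1/2}E\lambda_i^0\|^2-2z_i'\Pi_{A_i^0}\Sigma_T^{1/2}E\lambda_i^0\Big\}+o_P(N).$$

In the linear term, replace $\sigma_i$ by $\sigma_{0i}$ and add back the incorrect series. By (C1), Lemma 3(iv), and the Cauchy–Schwarz inequality, this costs $o_P(N)$. Given $(F^0,\Lambda^0)$, the $z_i$ are independent $\mathcal N(0,\sigma_{0i}^2I_r)$. Thus $\sum_{i:A_i^0=A}\sigma_{0i}^{-2}z_i\lambda_i^{0\prime}=O_P(\sqrt N)$ for each $A$, and the linear term is $o_P(N)$.

For the quadratic term, note that $\|\Pi_A\Sigma_T^{1/2}x\|^2\ge c\sum_{j\notin A}x_j^2$ for every $x$. For each $j\ne k$, some type with positive probability contains $k$ but not $j$. Applying Lemma 3(iii) to the $j$th row of $E$ bounds the quadratic term below by $cNE_{jk}^2$. Hence

$$cN\|E\|_F^2-o_P(N)\le W(E)-W(0)\le KN\|E\|_F^2+o_P(N).$$

Fix $\epsilon>0$. In (C2), compare the set $\{\epsilon\le\|E\|_F\le K\}$ with a sufficiently small fixed ball around zero. The first set has conditional probability at most $\exp\{-c\epsilon^2N+o_P(N)\}$. Thus $E=o_P(1)$.

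As $\Sigma_T$ has a unit diagonal, post-processing gives

$$\widetilde F=\bar F\widetilde H,\qquad\widetilde H=\Sigma_T^{1/2}+o_P(T^{-1/2}). \tag{C3}$$

This proves the claim about $\widetilde F'\widetilde F/T=\widetilde H'\widetilde H$.

**Step 3 (loadings).** Formula (B5) remains valid with $(\widetilde\lambda_i,\widetilde H)$ in place of $(\lambda_i,H)$. For a correct series of type $A$, it gives

$$\sqrt T(\widetilde\lambda_{i,A}-\lambda_{i,A}^0)=(\widetilde H_A'\widetilde H_A)^{-1}\widetilde H_A'\big\{n_i+\sigma_i\zeta_i+\sqrt T(\Sigma_T^{1/2}-\widetilde H)\lambda_i^0\big\}+O(\sqrt T\|\varepsilon_i\|).$$

Let $\Theta_A=(\Sigma_{T,AA})^{-1}((\Sigma_T^{1/2})_A)'$. By (A2), (C1), and (C3), the right side equals $\Theta_A(z_i+\sigma_{0i}\zeta_i)$ plus a remainder whose average norm over the correct series is $o_P(1)$.

Now $\Theta_Az_i=\sqrt T(\lambda_{i,A}^*-\lambda_{i,A}^0)$. Given the sample, $\sigma_{0i}\Theta_A\zeta_i$ has law $\mathcal N(0,\sigma_{0i}^2(\Sigma_{T,AA})^{-1})$. The bounded Lipschitz distance between the laws of two coupled vectors is at most the expectation of their distance truncated at two. As the share of incorrect series vanishes, (8) follows.

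**Step 4 (factors).** Formula (B6) also remains valid after post-processing, with $\widetilde\Gamma=\widetilde\Lambda'\Psi^{-1}\widetilde\Lambda$. By (7), (C1), and Lemma 3(iv),

$$\|\Psi^{-\alpha}\widetilde\Lambda\widetilde\Gamma^{-1}-\Psi_0^{-\alpha}\Lambda^0\Gamma_0^{-1}\|_F=o_P(N^{-1/2})\quad\text{for }\alpha\in\{1/2,1\}.$$

Let $\Xi=(e+\Upsilon\Psi_0^{1/2})\Psi_0^{-1}\Lambda^0\Gamma_0^{-1}$. Since $\|e\|+\|\Upsilon\|=O_P(\sqrt N)$, we obtain $\|(I-P_0)(\widetilde F-\Xi)\|_F=o_P(1)$.

Given $(F^0,\Lambda^0)$, the rows of $\Xi$ are i.i.d. $\mathcal N(0,2\Gamma_0^{-1})$, so $\|P_0\Xi\|_F=O_P(N^{-1/2})$. Moreover, $P_0\widetilde F=\bar F^0C\widetilde H$, so (A1) and (C3) give $\|P_0\widetilde F-F^0\|_F=o_P(1)$. Altogether, $\|\widetilde F-F^0-\Xi\|_F=o_P(1)$, that is,

$$\|\widetilde F-F^*-\Upsilon\Psi_0^{-1/2}\Lambda^0\Gamma_0^{-1}\|_F=o_P(1).$$

Given the sample, each row of $\sqrt N\,\Upsilon\Psi_0^{-1/2}\Lambda^0\Gamma_0^{-1}$ has law $\mathcal N(0,V_F)$. Since $N/T$ is bounded, the coupling argument of Step 3 proves (9). □

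## D Proof of Theorem 4

### Preliminary results and notations

Let $\bar B=(u_1,\dots,u_r)$. Up to the scale of its columns, $F$ equals $\bar F\Sigma_T^{1/2}(\bar B')^{-1}$. By (A1), $\|\bar F\Sigma_T^{1/2}-F^0\|_F^2\le KL$. Inversion and column normalization are Lipschitz near a signed permutation matrix. For small $t$, we therefore have the following two facts.

- **(D1)** If $\bar B$ is within $t$ of a signed permutation matrix, then $\ell\le K(t^2+L/N)$.
- **(D2)** If $\ell\le t^2$, then $\bar B$ is within $K(t+\sqrt{L/N})$ of a signed permutation matrix.

For a unit vector $u$, let $U(u)=\{k:|u_k|\ge N^{-1/8}\}$ and $s(u)=(u'\Sigma_T^{-1}u)^{1/2}$. In case (ii), let $\sigma$ be the common value of the $\sigma_i$, and set

$$t_N=\sqrt{L/T},\qquad\omega_N=\frac{4\sigma}{3\sqrt{2\pi}}\,\frac{NL^{3/2}}d.$$

The two conditions on $\delta$ state that $t_N/\delta\to0$ and $\omega_N/N\to\infty$.

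**Lemma 5.** *Under the assumptions of Theorem 4(ii), w.p.a.1,*

$$G_y(R)\le\omega_N\Big\{\sum_jp(U(u_j))\,s(u_j)+o(1)\Big\} \tag{D3}$$

*uniformly over invertible $R$, regular $\mathcal V$, and $\sigma^2\in\mathcal I$. Equality holds, up to the $o(1)$ term, when $R=\Sigma_T^{-1/2}B$ for a fixed invertible $B$.*

*Proof.* Let $t\le Kt_N$, and condition on the type $A$. If $A$ meets $U(u)$, the density of $u'\lambda_i^0$ is at most $MN^{1/8}$. Otherwise, given $\xi_i$, this variable is normal with variance $\delta^2(1-o(1))$. Hence, uniformly in $u$,

$$P(|u'\lambda_i^0|\le t)\le\frac{2t}{\sqrt{2\pi}\,\delta}\{p(U(u))+o(1)\}+KN^{1/8}t. \tag{D4}$$

For a fixed $u$, the set $U(u)$ is eventually its support, and the normal law is exactly $\mathcal N(0,\delta^2)$. Since $t/\delta\to0$, the first term of (D4) is then also a lower bound.

For orthonormal $u$ and $\bar u$, either $A$ meets $U(u)\cup U(\bar u)$, or the pair $(u'\lambda_i^0,\bar u'\lambda_i^0)$ is conditionally normal with covariance at least $\delta^2I_2/2$. Thus

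$$P(|u'\lambda_i^0|\le t,\ |\bar u'\lambda_i^0|\le t)\le K(t/\delta)^2+KN^{1/8}t. \tag{D5}$$

Lemma 3(i) turns these probabilities into counts. Each series contributes at most $rL$ to the criterion. The errors $N^{2/3}$ and $N^{9/8}t_N$ in the counts therefore contribute $o(N)$.

*One column.* Let $G_a$ be criterion (2) with $a_i$ in place of $\widehat\lambda_i$. The sum over $i$ of the positive parts of its terms with $Z=\{j\}$ is $g(u_j)$, where

$$g(u)=\sum_i\Big(L-\frac{T(u'\lambda_i^0)^2}{\sigma^2s(u)^2}\Big)_+=\int_0^L\#\big\{i:|u'\lambda_i^0|\le\sigma s(u)\sqrt{x/T}\big\}\,dx.$$

Integrating (D4) gives $g(u)\le\omega_N\{p(U(u))s(u)+o(1)\}$, with equality for a fixed $u$.

*Several columns.* A set $Z$ with $|Z|\ge2$ gives a positive term only if $\|P_Z(R)a_i\|\le Kt_N$. This implies the event in (D5), with $t=Kt_N$, for an orthonormal pair in the span of $B_Z$. Such series contribute at most $KNL(t_N/\delta)^2+o(N)=o(\omega_N)$. Hence $G_a(R)\le\sum_jg(u_j)+o(\omega_N)$.

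For a fixed invertible $B$, a series that contributes to two of the $g(u_j)$ also satisfies an event of the form (D5). In that case, therefore, $G_a(R)=\sum_jg(u_j)+o(\omega_N)$.

*Estimation error.* By (A2), at most $KN/L$ series have $\|n_i\|>\sqrt L$. They contribute at most $KN$ to $|G_y(R)-G_a(R)|$. Any other series contributes only if $|u_j'\lambda_i^0|\le Kt_N$ for some $j$. By (D4), there are at most $K\omega_N/L$ such series, and each contributes at most $K\sqrt L\|n_i\|$. By the Cauchy–Schwarz inequality,

$$|G_y(R)-G_a(R)|\le KN+K\sqrt{N\omega_N}=o(\omega_N).\qquad\square$$

**Proof of Theorem 4.** In case (i), (B2) shows that $\bar B$ is within $K\sqrt{L/N}$ of a signed permutation matrix. The claim follows from (D1).

In case (ii), let $h_0=\sum_jh(\{j\})$, and suppose first that (11) holds. Proposition 1 and Lemma 5, applied with $R^*=\Sigma_T^{-1/2}$, give $G_y(R)\ge\omega_N(h_0-o_P(1))$. Moreover, $p(U(u))s(u)\le h(U(u))+o_P(1)$ uniformly in $u$. By (D3),

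$$\sum_jh(U(u_j))\ge h_0-o_P(1).$$

After the relabeling of Proposition 2, $j\in U(u_j)$ for every $j$. There are finitely many sets $U$, so (11) forces $U(u_j)=\{j\}$ for every $j$ w.p.a.1. Then $\bar B$ is within $KN^{-1/8}$ of a signed permutation matrix, and (D1) gives $\ell\to0$.

Suppose now that $h(U)>h(\{k\})$ for some $U$ and some $k\in U$. By continuity, there is a unit vector $u$ with support exactly $U$ such that

$$\beta=p(U)(u'\Sigma^{-1}u)^{1/2}-h(\{k\})>0.$$

Replace the $k$th column of $I_r$ by $u$. The resulting matrix $B^*$ is invertible because $u_k\ne0$. Proposition 1 and Lemma 5, applied with $R^*=\Sigma_T^{-1/2}B^*$ and $\bar\kappa$ large enough, give

$$G_y(R)\ge\omega_N(h_0+\beta-o_P(1)).$$

On the event $\{\ell<\epsilon\}$ with $\epsilon$ small, (D2) provides a relabeling such that $j\in U(u_j)$ and $s(u_j)\le((\Sigma^{-1})_{jj})^{1/2}+K\sqrt\epsilon+o_P(1)$. As $p(U(u_j))\le p(\{j\})$, (D3) gives

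$$G_y(R)\le\omega_N(h_0+K\sqrt\epsilon+o_P(1)).$$

If $K\sqrt\epsilon<\beta$, the last two displays are incompatible w.p.a.1. Hence $P(\ell<\epsilon)\to0$. □
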